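# A Short Proof of the Frequency-Domain Stability Test for Control Systems with a First-Order Reset Element

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reset controllers are commonly tuned on frequency response data, so it is useful to certify their stability from the same data. Hosseini and HosseinNia gave such a test for finite-dimensional loops that combine a first-order reset element with pre-, post-, parallel, and shaping filters. Their proof requires strict positive realness, a controllability and observability analysis, and the Kalman–Yakubovich–Popov lemma. This article replaces all three by an energy balance, Plancherel's theorem, and a moving average. Suppose that the linear dynamics are stable, the reset factor lies in $(-1,1)$, and the Nyquist stability vector has a well-defined angle that varies by less than $\pi$ over all frequencies. We show that every unforced solution then obeys one exponential bound on its interval of existence. The sector and relative-degree conditions of the original test are not needed. Two examples with a Clegg integrator illustrate the result.

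*Index Terms:* reset control systems, frequency-domain stability, Nyquist stability vector, Clegg integrator.

## I. Introduction

A reset element is a linear filter whose state is scaled down when a triggering signal vanishes. The earliest one is the Clegg integrator (CI) [1]. It was followed by the first-order reset element [2] and its generalization to partial resets (GFORE). These elements offer less phase lag than linear filters of similar gain, but their resets can destabilize a stable linear loop [3]. A reset control system (RCS) therefore needs its own stability test, preferably one based on the frequency response function (FRF) used for tuning.

In [4], the $H_\beta$ condition was established. It asks that a transfer function with free parameters be strictly positive real (SPR), after which the Kalman–Yakubovich–Popov (KYP) lemma supplies a quadratic Lyapunov function. The same route appears in recent work [5]. In [6], the search for the parameters was replaced by a graphical condition on the Nyquist stability vector (NSV), for loops with a series structure. In [7], Hosseini and HosseinNia extended this test to loops with a parallel branch and a feedthrough term. Their main result, [7, Theorem 2], is the subject of this article.

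The only proofs of these graphical tests known to us are those in [6] and [7], and both verify the $H_\beta$ condition. In [7], this takes an extension of the $H_\beta$ theorem, a block matrix inversion with repeated use of the Woodbury identity, a high-frequency limit in four cases, and a perturbation argument for controllability and observability.

We avoid constructing a Lyapunov function. Only two terms of the $H_\beta$ Lyapunov function change at a reset, and they are explicit. An energy balance for these two terms bounds both the low-frequency content of a solution and the values of the reset state at the resets. Those values in turn control the high-frequency content.

Several ingredients come from earlier work. The two terms are taken from [4] and [7, Appendix I]. The NSV, its separating vector, and the block-diagram reading of $H_\beta$ are from [6]. Treating resets as impulses is a known device; see [8] and its references. Bounding an integral through Plancherel's theorem is Popov's method [9], and averaging is an established tool for pulse-modulated systems [10]. The last step, from an $L^2$ bound to exponential decay, is Datko's argument [11].

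The contributions of this article are as follows:

- A self-contained proof of [7, Theorem 2] that treats the CI and the GFORE together and uses no SPR property, minimality argument, or matrix inequality.
- An exponential bound under the remaining hypotheses of that theorem, once its sector conditions and its relative-degree condition are deleted.

Section II describes the system. Section III states the main result, Section IV gives two examples, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

### A. System description

We consider the loop of [7] with zero reference and disturbance. Between resets, the reset element obeys

$$\dot x_r=-\omega_r x_r+B_ru_1,\qquad u_r=C_rx_r+D_ru_1, \tag{1}$$

where $x_r$ is scalar, $\omega_r\ge0$, and $\omega_k=B_rC_r>0$. It is a CI if $\omega_r=0$ and a GFORE otherwise. Its base linear transfer function is

$$R(s)=R_0(s)+D_r,\qquad R_0(s)=\frac{\omega_k}{s+\omega_r}.$$

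The loop also contains a pre-filter $C_1$, a post-filter $C_2$, a plant $G$, and a filter $C_3$ in parallel with the reset element. A shaping filter $C_s$ generates the triggering signal $e_r$ from $u_1$. With $L=C_1C_2G$ and capitals for Laplace transforms, the interconnection is

$$U_1=-L\,(U_r+C_3U_1),\qquad E_r=C_sU_1. \tag{2}$$

**Assumption 1.** The linear blocks are rational and proper, and $u_r$ has no direct feedthrough to $u_1$ or $e_r$.

As in [7, Remark 3], a delay is thus admitted through a rational approximation. Let $x_l$ collect the states of the linear blocks, and put $x=[x_r\ \ x_l^T]^T$. The closed loop is

$$\begin{cases}\dot x=Ax,\quad e_r=cx, & \text{between resets},\\ x_r^+=\gamma x_r,\quad x_l^+=x_l, & \text{at a reset, where } e_r=0.\end{cases} \tag{3}$$

Let $b=[1\ 0\ \cdots\ 0]^T$, so that $x_r=b^Tx$. Since $e_r$ depends only on $x_l$, we have $cb=0$. In [7], the matrices $A,b,c$ are called $\bar A,B_0,\bar C_e$.

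Stability of the linear parts is understood internally, as in [7]. The filter $C_s$ lies outside the linear feedback loop, so the eigenvalues of $A$ are those of the base linear loop together with those of $C_s$.

### B. Foundational definition and lemma

**Definition 1.** A *solution* of (3) on $[0,T)$, $T\le\infty$, is a left-continuous function that satisfies $\dot x=Ax$ except at reset instants $t_1\le t_2\le\cdots$, where it jumps as in (3). Each compact subinterval of $[0,T)$ contains finitely many resets. The value of $x_r$ just before the $k$th reset is denoted by $r_k$.

A reset is permitted, but not required, whenever $e_r=0$. The definition therefore includes the reset law of [7] and its time-regularized versions. No dwell time is assumed, and resets may accumulate at $T$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2[0,\infty)$. Signals are extended by zero to negative times, and $\hat f(\omega)=\int f(t)e^{-j\omega t}dt$. The proof rests on the following standard result.

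**Lemma 1 (Plancherel).** For real vector-valued $f,h\in L^2(\mathbb R)$,

$$\int_{\mathbb R} f^Th\,dt=\frac1{2\pi}\int_{\mathbb R}\hat f^*\hat h\,d\omega .$$

## III. FRF-Based Stability Test for General Reset Control Systems

The test is expressed through the functions

$$M_1=1+L(R+C_3),\qquad M_2=LC_sR_0,\qquad M_3=\big(1+L(C_3+D_r)\big)R_0 .$$

The next lemma links them to (3). It is equivalent to [7, Lemma 6], and we derive it directly from the loop equations.

**Lemma 2.** Under Assumption 1, the vector $g(s)=(sI-A)^{-1}b$ satisfies

$$\frac{M_2}{M_1}=-B_r\,c\,g,\qquad \frac{M_3}{M_1}=\omega_k\,b^Tg. \tag{4}$$

*Proof.* Appendix I.

**Definition 2.** The NSV and its normalized form are

$$\mathcal N(\omega)=\begin{bmatrix}\Re(M_1^*M_2)\\ \Re(M_1^*M_3)\end{bmatrix}=|M_1|^2\,n(\omega),\qquad n(\omega)=\begin{bmatrix}\Re(M_2/M_1)\\ \Re(M_3/M_1)\end{bmatrix},$$

evaluated at $s=j\omega$. Their angle is $\theta_{\mathcal N}(\omega)\in[-\frac\pi2,\frac{3\pi}2)$, and

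$$\theta_1=\inf_{\omega\in\mathbb R}\theta_{\mathcal N}(\omega),\qquad \theta_2=\sup_{\omega\in\mathbb R}\theta_{\mathcal N}(\omega).$$

**Remark 1.** At a pole of a loop component, such as $\omega=0$ for a CI, $\mathcal N$ is undefined. By (4), $n$ is still defined there when $A$ is Hurwitz, and the angle is read from $n$. A condition on the angle presupposes that $n(\omega)\neq0$. This is also the reading required by the proof in [7], which deduces $\Re H_\beta(j\omega)>0$ at every real $\omega$. If the resets have a minimum dwell time, the poles can be ignored altogether (Remark 3).

**Theorem 1.** Consider the RCS (3) under Assumption 1, and suppose that:

- the base linear system is stable with no unstable pole-zero cancellation, and $C_s$ is stable, so that $A$ is Hurwitz;
- $-1<\gamma<1$;
- $B_rC_r>0$;
- $\theta_{\mathcal N}(\omega)$ is defined for every $\omega\in\mathbb R$, and $\theta_2-\theta_1<\pi$.

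Then there are $K,\mu>0$ such that every solution satisfies

$$|x(t)|\le Ke^{-\mu t}|x(0)|,\qquad 0\le t<T. \tag{5}$$

*Proof.* Appendix II.

**Corollary 1** ([7, Theorem 2])**.** Suppose that the conditions of Theorem 1 hold, together with the following:

- For a GFORE, $\theta_{\mathcal N}$ stays in $(-\frac\pi2,\pi)$ or stays in $(0,\frac{3\pi}2)$.
- For a CI, $L$ has relative degree one. Moreover, $\theta_{\mathcal N}$ stays in $(0,\frac{3\pi}2)$ if the high-frequency gain of $LC_s$ is positive, and in $(-\frac\pi2,\pi)$ if it is negative.

Then the origin of (3) is globally uniformly asymptotically stable.

*Proof.* The system is time invariant, so (5) holds from any initial time with the same constants. The two additional conditions are not used. ∎

**Remark 2.** In [7], the sector conditions serve to make the parameter $\varrho$ of $H_\beta$ positive. Step 1 of Appendix II shows that this is automatic. The relative-degree condition serves to make $H_\beta$ SPR at infinite frequency, and Step 2 makes this unnecessary. Like the Lyapunov argument in [7], our proof estimates solutions where they exist and does not assert their existence. It does not address the results for nonzero inputs that [7] obtains separately from the $H_\beta$ condition.

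## IV. Illustrative Examples

Both examples use a CI with $B_r=C_r=1$, $D_r=0$, $C_3=0$, and any $\gamma\in(-1,1)$. In both,

$$\frac{M_2}{M_1}=\frac1{\Delta(s)},\qquad \frac{M_3}{M_1}=\frac{(s+1)^2}{\Delta(s)},$$

where $\Delta$ is the cubic characteristic polynomial of $A$.

### A. A loop of relative degree two

Take $L=1/(s+1)^2$ and $C_s=1$. Then $\Delta=s^3+2s^2+s+1$ is Hurwitz, and

$$n(\omega)=|\Delta(j\omega)|^{-2}\,[\,1-2\omega^2\quad 1-\omega^2\,]^T .$$

Hence $\theta_1=\frac\pi4$ and $\theta_2=\pi+\arctan\frac12$, so $\theta_2-\theta_1<\pi$ and Theorem 1 applies. The relative-degree condition in [7] excludes this loop.

### B. A strictly proper shaping filter

Take $L=C_s=1/(s+1)$. Then $\Delta=(s+1)(s^2+s+1)$, and

$$n(\omega)=|\Delta(j\omega)|^{-2}\,[\,1-2\omega^2\quad 1+\omega^2\,]^T .$$

Hence $\theta_1=\frac\pi4$ and $\theta_2=\pi-\arctan\frac12$, and Theorem 1 applies again. This loop satisfies the conditions of Corollary 1. However, the proof in [7] does not reach it, because that proof needs $LC_s$, rather than $L$, to have relative degree one.

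In both examples $\omega^2n(\omega)\to0$, so $\omega^2\Re H_\beta(j\omega)\to0$ for every choice of the parameters in (6) below. A strictly proper scalar SPR function has a positive limit here [12, Lemma 6.1]. Thus the $H_\beta$ condition fails for both loops.

## V. Conclusion

We have proved the frequency-domain test of [7] from an energy balance and an averaging estimate. For a finite-dimensional unforced loop with one reset state, stable linear dynamics, and $|\gamma|<1$, it suffices that the NSV has a well-defined angle that varies by less than $\pi$. Natural next questions are whether the argument extends to exact delays, external inputs, and several reset states.

## Appendix I: Proof of Lemma 2

Switch off the resets and add an input $\nu$ to $\dot x_r$. The transfer function from $\nu$ to $x$ is then $g$. By (1),

$$C_rX_r=R_0\,(U_1+\nu/B_r),\qquad U_r=RU_1+R_0\,\nu/B_r .$$

Substitution in (2) gives $M_1U_1=-LR_0\,\nu/B_r$, where $M_1(\infty)=1$ by Assumption 1. Therefore

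$$E_r=-\frac{M_2}{B_rM_1}\,\nu,\qquad C_rX_r=\frac{R_0\,(M_1-LR_0)}{B_rM_1}\,\nu=\frac{M_3}{B_rM_1}\,\nu,$$

which is (4). ∎

## Appendix II: Proof of Theorem 1

Let $\xi=[\xi_1\ \ \xi_2]^T$ be the unit vector with angle $(\theta_1+\theta_2)/2$. Since $\theta_2-\theta_1<\pi$, we have $\xi^Tn(\omega)>0$ for all $\omega$. Put $\beta=-B_r\xi_1$ and $\varrho=\omega_k\xi_2$. By Lemma 2,

$$H_\beta(s):=(\varrho\,b^T+\beta c)\,g(s)\quad\text{satisfies}\quad \Re H_\beta(j\omega)=\xi^Tn(\omega)>0,\qquad\omega\in\mathbb R. \tag{6}$$

Omitting all resets from a given time onward produces another solution. It therefore suffices to prove (5) for solutions on $[0,\infty)$ with finitely many resets. These decay exponentially after the last reset, so all the integrals below converge.

Fix such a solution, and put $x_0=x(0)$ and $S=\sum_kr_k^2$. The symbol $\lesssim$ denotes an inequality up to a factor that does not depend on the solution.

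**Step 1: Energy balance.** Define

$$\Pi=\varrho\,bb^T+\beta(bc+c^Tb^T),\qquad W(x)=x^T\Pi x=\varrho x_r^2+2\beta x_re_r,$$

and the bounded quadratic form $Q(f)=-2\int_0^\infty f^T\Pi Af\,dt$ on $L^2[0,\infty)$.

Between resets, $\dot W=2x^T\Pi Ax$. At the $k$th reset, $e_r=0$, so $W$ changes by $-\varrho(1-\gamma^2)r_k^2$. Since $W(x(t))\to0$,

$$Q(x)+\varrho(1-\gamma^2)S=W(x_0). \tag{7}$$

Next, write $g=g(j\omega)$. We have $Ag=j\omega g-b$, the number $g^*\Pi g$ is real, and $b^T\Pi=\varrho b^T+\beta c$ because $cb=0$. Hence $-\Re(g^*\Pi Ag)=\Re H_\beta(j\omega)$. By Lemma 1, whenever $\hat f(\omega)$ is a scalar multiple of $g(j\omega)$ at each frequency,

$$Q(f)=\frac1{2\pi}\int_{\mathbb R}p(\omega)\,|\hat f(\omega)|^2d\omega,\qquad p(\omega)=\frac{2\,\Re H_\beta(j\omega)}{|g(j\omega)|^2}. \tag{8}$$

The weight $p$ is continuous and positive by (6). The reset-free solution $f(t)=e^{At}b$ has $\hat f=g$, so (7) and (8) give

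$$\varrho=W(b)=Q(f)>0 .$$

Now split $x=z+v$ into the free response and the response to the resets:

$$z(t)=e^{At}x_0,\qquad v(t)=(\gamma-1)\sum_{t_k<t}r_k\,e^{A(t-t_k)}b .$$

Then $\|z\|\lesssim|x_0|$ and $\hat v=(\gamma-1)\big(\sum_kr_ke^{-j\omega t_k}\big)g$. Thus (8) applies to $v$, and $Q(v)\ge0$. Since $|Q(x)-Q(v)|\lesssim\|z\|^2+\|z\|\,\|v\|$ and $\varrho(1-\gamma^2)>0$, equation (7) yields

$$Q(v)+S\lesssim|x_0|^2+|x_0|\,\|v\|. \tag{9}$$

**Step 2: Averaging.** Let $\alpha$ be the operator norm of $A$. Resets do not increase $|x|$, so

$$|x(s)|\le e^{\alpha(s-t)}|x(t)|,\qquad s\ge t. \tag{10}$$

Choose $\tau>0$ with $e^{\alpha\tau}=\frac54$, and define

$$\bar f(t)=\frac1\tau\int_t^{t+\tau}f(s)\,ds,\qquad \sigma(t)=\Big(\sum_{t\le t_k<t+\tau}r_k^2\Big)^{1/2}.$$

Then $\|\bar f\|\le\|f\|$ and $\|\sigma\|^2\le\tau S$.

Fix $t\ge0$ and $s\in[t,t+\tau]$. By (10), $\delta:=\int_t^{t+\tau}|Ax|\le\frac14|x(t)|$. Between $t$ and $s$, the state $x_l$ moves by at most $\delta$, and so does $x_r$ if there is no reset in $[t,s)$. Otherwise, let the $k$th reset be the first one in $[t,s)$. Since resets do not increase $|x_r|$,

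$$|x_r(t)|\le|r_k|+\int_t^{t_k}|Ax|,\qquad |x_r(s)|\le|r_k|+\int_{t_k}^{s}|Ax|,$$

so $x_r$ moves by at most $2\sigma(t)+\delta$. In either case,

$$|x(s)-x(t)|\le2\sigma(t)+\tfrac12|x(t)|.$$

Averaging over $s$ gives $|x(t)|\le2|\bar x(t)|+4\sigma(t)$. Taking $L^2$ norms and using $x=z+v$, we obtain

$$\|v\|\le2\|\bar v\|+4\sqrt{\tau S}+3\|z\|. \tag{11}$$

Averaging multiplies the Fourier transform by $m(\omega)=(e^{j\omega\tau}-1)/(j\omega\tau)$. We have $|m|\le1$ everywhere and $|m|\le\frac14$ for $|\omega|\ge8/\tau$. Let $p_0>0$ be the minimum of $p$ on $|\omega|\le8/\tau$. Then $|m|^2\le\frac1{16}+p/p_0$ on all of $\mathbb R$, so Lemma 1 and (8) give

$$\|\bar v\|\le\tfrac14\|v\|+\sqrt{Q(v)/p_0}.$$

Inserting this in (11), and then using (9), yields

$$\|v\|^2\lesssim Q(v)+S+|x_0|^2\lesssim|x_0|^2+|x_0|\,\|v\| .$$

Hence $\|v\|\lesssim|x_0|$. There is therefore a constant $\kappa>0$, independent of the solution, such that

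$$\int_0^\infty|x|^2dt\le\kappa|x_0|^2. \tag{12}$$

**Step 3: Exponential decay.** Let $V(t)=\int_t^\infty|x|^2$. Applying (12) from time $t$ gives $V(t)\le\kappa|x(t)|^2=-\kappa\dot V(t)$ almost everywhere. Thus $V(t)\le\kappa e^{-t/\kappa}|x_0|^2$. For $t\ge1$, inequality (10) gives

$$|x(t)|^2\le e^{2\alpha}\int_{t-1}^t|x|^2\le\kappa\,e^{2\alpha}e^{-(t-1)/\kappa}|x_0|^2 .$$

For $t\le1$, it gives $|x(t)|\le e^\alpha|x_0|$. This proves (5) with $\mu=1/(2\kappa)$. ∎

**Remark 3.** Suppose that $t_{k+1}-t_k\ge\lambda>0$ for all $k$, which is the well-posedness property of [7, Definition 1]. Then finitely many frequencies may be left out of the angle condition, with $K$ and $\mu$ now depending on $\lambda$. Indeed, $p$ remains nonnegative and is positive outside a finite set, so Step 1 still holds. If $|e^{At}b|\le ae^{-\eta t}$ with $\eta>0$, the Cauchy–Schwarz inequality gives

$$|v(t)|^2\le\frac{4a^2}{1-e^{-\eta\lambda}}\sum_{t_k<t}r_k^2\,e^{-\eta(t-t_k)} .$$

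Hence $\|v\|^2\lesssim S$. Together with (9), this gives (12) without Step 2, and Step 3 is unchanged.
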